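# Tight Nash Equilibria in Trading Networks: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finster, Goldberg, Lock and Tullii (February 2026) state that, in a trading network of maximum degree $\Delta$, the outcome of every $\varepsilon$-tight Nash equilibrium with $\varepsilon<1/(2\Delta-2)$ extends to an integral competitive equilibrium. This statement is false, already on a path with three trades. We give a short proof of the corrected theorem for integral, fully substitutable valuations. If the agreed prices are integral, the outcome extends whenever $\varepsilon<1/\ell$, where $\ell$ is the length of the longest directed trail. For arbitrary agreed prices, a second trail bound ensures that integral equilibrium prices support the agreed trades. Both bounds are optimal on every network, and one shortest-path computation finds the prices without access to the valuations. We also give a direct proof, without substitutability, of their theorem that inessential agents get nothing in any individually rational core outcome.

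## 1 Introduction

When firms in a supply chain negotiate bilaterally, a trade that does not take place has two prices, a bid and an ask. A competitive equilibrium needs a single price. How close must bids and asks be before the negotiated outcome is competitive?

Finster et al. (2026a) study this question in the trading network market of Hatfield et al. (2013), with integral valuations. They call a Nash equilibrium of the offer game *$\varepsilon$-tight* if no bid differs from its ask by more than $\varepsilon$. Their Theorem 1 makes the following claim, in which $\Delta$ is the maximum degree of the network.

> **Degree bound.** If $0<\varepsilon<1/(2\Delta-2)$, every $\varepsilon$-tight Nash equilibrium outcome extends to an integral competitive equilibrium, which is computable in polynomial time.

This claim cannot be proved as written, because it is false. Spreads accumulate along a chain of intermediaries, so no bound in terms of $\Delta$ alone can work (Example 1). We determine the correct bound for each network and prove it from the definitions.

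### 1.1 Contributions

Our main result is Theorem 1, which assumes integral, fully substitutable valuations. An outcome with integral prices extends to an integral competitive equilibrium if $\varepsilon<1/\ell$. If only the agreed trades have to be preserved, the agreed prices may be arbitrary, and the bound becomes $1/\ell^*$ for a related trail length $\ell^*$. Proposition 1 shows that neither bound can be improved on any network. So, in either reading, Theorem 1 implies the degree bound on every network on which that bound is valid. Examples 2 and 3 show that the assumptions on prices and preferences are needed.

The proof consists of one lemma on demand and one shortest-path computation. The original argument passes to a reduced market, shifts and intersects demand polyhedra, and estimates a vertex by inverting a totally unimodular matrix. We need none of these steps, and we use no equilibrium existence theorem.

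Finster et al. (2026a) have a second main theorem, which says that inessential agents receive zero utility in the core. Theorem 2 proves it in one paragraph, for arbitrary valuations. Their proof uses an implementation result that assumes full substitutability.

### 1.2 Further Related Literature

The closest work is the December revision of the same paper (Finster et al., 2026b). As described in its introduction, on which our comparison rests, its Theorem 4.6 uses the *total* spread in place of the degree bound. The total spread bounds both the welfare loss and the distance from the offer midpoints to equilibrium prices. A small total spread gives efficiency, with supporting prices that may differ from the agreed ones. We therefore claim no priority for noticing that the February statement needs repair.

The distance estimates in the revision draw on the steepest descent theory of discrete convex analysis. We obtain total spread guarantees by elementary rounding, in Theorem 1(c) and Proposition 2. Parts (a) and (b) of Theorem 1 also apply to equilibria with arbitrarily large total spread.

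Our tools are classical:

- Lemma 1 is the single improvement property of Gul and Stacchetti (1999), carried over to trading networks by Hatfield et al. (2019). We prove it with the facet argument of Baldwin and Klemperer (2019), whose geometry Finster et al. also use.
- Exchange graphs and negative cycles are standard for substitutes (Murota, 2016). Candogan et al. (2021) apply them to trading networks.
- The observation that an integral cycle length above $-1$ is nonnegative underlies $\varepsilon$-optimality for network flows (Bertsekas, 1986; Goldberg and Tarjan, 1990).
- Paes Leme and Wong (2020) use threshold rounding, as in our Corollary 1, to prove that Walrasian price polytopes are integral.

The idea that the final prices are rounded offers is due to Finster et al. (2026a). What we add is an exchange graph whose lengths are rounded differences of offers, and the exact thresholds that it yields.

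### 1.3 Organization

Section 2 defines the market and proves the lemma on demand. Section 3 contains the main theorem, its complete proof and the counterexamples. Section 4 treats the core. Appendix A proves Propositions 1 and 2, on which neither theorem depends.

### 1.4 Notation

We write $e^\omega$ for the unit vector of trade $\omega$. We also use a dummy index $0$, with $e^0=0$, at which every price and every offer is zero. Vectors are rounded coordinatewise.

## 2 The Trading Network Market

There is a finite set $I$ of agents and a set $\Omega$ of $m\ge1$ trades. Each trade is an arc from its seller to a different agent, its buyer, and parallel arcs are allowed. Let $\Omega_i$ be the set of trades of agent $i$, and let $\Delta=\max_i|\Omega_i|$.

A *bundle* of agent $i$ is a subset of $\Omega_i$. We identify it with the vector $x$ whose entries are $1$ on its purchases, $-1$ on its sales and $0$ elsewhere. The bundles of an agent are thus the vertices of a unit cube. Throughout, valuations are *integral*: $v^i(x)\in\mathbb Z\cup\{-\infty\}$, with $v^i(\emptyset)=0$. Utility and demand at prices $p$ are
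$$u^i(x,p)=v^i(x)-p\cdot x,\qquad D^i(p)=\arg\max_x u^i(x,p).$$

The following is Definition 1 of Finster et al. (2026a) in vector notation.

**Definition 1.** The valuation $v^i$ is *fully substitutable* if the following hold for all $p$ and all $x\in D^i(p)$.

1. If $p'$ arises from $p$ by lowering prices of purchases, some $x'\in D^i(p')$ has $x'_\psi\le x_\psi$ for every trade $\psi$ whose price is unchanged.
2. If $p'$ arises from $p$ by raising prices of sales, some $x'\in D^i(p')$ has $x'_\psi\ge x_\psi$ for every trade $\psi$ whose price is unchanged.

### 2.1 Efficiency and Competitive Equilibrium

An *allocation* is a set $\Phi\subseteq\Omega$, and it gives agent $i$ the bundle $\Phi_i=\Phi\cap\Omega_i$. Its welfare is $W(\Phi)=\sum_i v^i(\Phi_i)$. It is *efficient* if it attains $w=\max_\Psi W(\Psi)$.

A pair $(r,\Phi)$ with $r\in\mathbb R^\Omega$ is a *competitive equilibrium* if $\Phi_i\in D^i(r)$ for all $i$. Payments cancel when utilities are summed, so $\Phi$ is then efficient. An *outcome* $(p,\Phi)$ has prices $p\in\mathbb R^\Phi$ for the executed trades only. The equilibrium $(r,\Phi)$ *extends* this outcome if $r$ agrees with $p$ on $\Phi$.

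### 2.2 The Geometry of Substitutes

The prices at which a bundle is demanded are described by integer bounds on price differences.

**Lemma 1.** *Let $v^i$ be fully substitutable and let $x$ be a bundle of finite value. Then $x\in D^i(p)$ if and only if*
$$p_\beta-p_\alpha\le v^i(x)-v^i(x+e^\alpha-e^\beta)\tag{1}$$
*for all distinct $\alpha,\beta\in\Omega_i\cup\{0\}$ such that $x+e^\alpha-e^\beta$ is a bundle of finite value.*

*Proof.* The polyhedron $P=\{p: x\in D^i(p)\}$ is defined by the inequalities $u^i(x,p)\ge u^i(y,p)$, one for each bundle $y\ne x$ of finite value. All of them are strict if the trades in $x$ are priced favorably enough and the other trades unfavorably enough. So $P$ is full-dimensional, and its facet-defining inequalities suffice to describe it. We show that each of these has the form (1).

Let $y$ define a facet. No three vertices of a cube are collinear, so different bundles define different hyperplanes. Hence $D^i(q)=\{x,y\}$ at any point $q$ in the relative interior of the facet.

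Suppose $y_\omega>x_\omega$. After a slight decrease of $q_\omega$ only $y$ is demanded, and after a slight increase only $x$ is. Apply Definition 1 to these two price vectors, using part 1 if $\omega$ is a purchase and part 2 if it is a sale. This gives $y_\psi\le x_\psi$ for all $\psi\neq\omega$. Thus $y-x$ has at most one positive entry and, by symmetry, at most one negative entry. That is, $y=x+e^\alpha-e^\beta$. ∎

**Corollary 1.** *If $v^i$ is fully substitutable and $\theta\in[0,1)$, then $D^i(p)\subseteq D^i(\lfloor p+\theta\mathbf 1\rfloor)$.*

*Proof.* For an integer $c$, the inequality $p_\beta\le p_\alpha+c$ implies $\lfloor p_\beta+\theta\rfloor\le\lfloor p_\alpha+\theta\rfloor+c$. The dummy price remains zero, so rounding preserves (1). ∎

## 3 The Trading Network Game

Every agent makes a real offer on each of her trades. We write $\sigma^b_\omega$ for the buyer's offer on $\omega$ and $\sigma^s_\omega$ for the seller's. The trade is *active* if the two are equal. The outcome $(p,\Phi)$ of $\sigma$ consists of the active trades and their common offers, and it determines the payoffs.

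Let $\sigma^{-i}$ be the vector of offers that agent $i$ receives. She can obtain any bundle at these prices by matching exactly the offers on that bundle. Therefore $\sigma$ is a Nash equilibrium if and only if
$$\Phi_i\in D^i(\sigma^{-i})\quad\text{for all } i\in I.\tag{2}$$
In that case every $v^i(\Phi_i)$ is finite, since the empty bundle is available.

The *spread* of $\omega$ is $|\sigma^s_\omega-\sigma^b_\omega|$, and $S(\sigma)$ denotes the sum of all spreads. The profile is *$\varepsilon$-tight* if every spread is at most $\varepsilon$.

### 3.1 From Offers to Equilibrium Prices

A *trail* is a walk in the network that repeats no trade, although it may repeat agents. It can traverse a trade *forward*, from seller to buyer, or *backward*. It is *directed* if all its trades are forward. Define

- $\ell$ as the largest number of trades on a directed trail;
- $\ell^*$ as the largest number of forward trades on any trail.

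Then $1\le\ell\le\ell^*\le m$. In a market where nobody both buys and sells, $\ell=1$.

**Theorem 1.** *Let all valuations be integral and fully substitutable, and let $\sigma$ be an $\varepsilon$-tight Nash equilibrium with outcome $(p,\Phi)$. Assume one of the following:*

- *(a) $p$ is integral and $\varepsilon<1/\ell$;*
- *(b) $\varepsilon<1/\ell^*$;*
- *(c) $S(\sigma)<1$.*

*Then there is a competitive equilibrium $(r,\Phi)$ with $r\in\mathbb Z^\Omega$ and*
$$\lfloor\sigma^s_\omega\rfloor\le r_\omega\le\lceil\sigma^b_\omega\rceil\quad\text{for all }\omega\in\Omega.\tag{3}$$
*In particular, it extends the outcome whenever $p$ is integral. The vector $r$ can be computed from the network and the offers alone, with $O(m^2\Delta)$ arithmetic and rounding operations.*

*Proof.* Let each inactive trade point from its seller to its buyer, and each active trade from its buyer to its seller. Call an ordered pair $(\alpha,\beta)$ of distinct elements of $\Omega\cup\{0\}$ *linked* if one of them is $0$, or if $\alpha$ enters the agent whom $\beta$ leaves. We look for an integral $r$, with $r_0=0$, such that
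$$r_\beta-r_\alpha\le\lceil\sigma^b_\beta-\sigma^s_\alpha\rceil\quad\text{for all linked }(\alpha,\beta).\tag{4}$$
The pairs containing $0$ give (3).

*Every solution supports $\Phi$.* Let $x=\Phi_i$, and let $y=x+e^\alpha-e^\beta\ne x$ be a bundle of finite value. If $\alpha\ne0$, it is an inactive purchase or an active sale of $i$. Either way it enters $i$, and she faces the price $\sigma^s_\alpha$ on it. Likewise, if $\beta\ne0$, it leaves $i$ and she faces $\sigma^b_\beta$ on it. So $(\alpha,\beta)$ is linked, and (2) gives
$$\sigma^b_\beta-\sigma^s_\alpha\le v^i(x)-v^i(y).$$
The right-hand side is an integer, so (4) yields $r_\beta-r_\alpha\le v^i(x)-v^i(y)$. By Lemma 1, $\Phi_i\in D^i(r)$.

*A solution exists.* Call a trade *fixed* if it is active at an integer price, and set $r_\omega=p_\omega$ for such trades. This integer cancels from both sides of (4), so an inequality involving a fixed trade is equivalent to the one with $0$ in its place. It therefore suffices to solve (4) for $0$ and the trades that are not fixed.

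Take these as the nodes of a digraph. For each linked pair, include an arc $\alpha\to\beta$ of length $\lceil\sigma^b_\beta-\sigma^s_\alpha\rceil$. If we drop the ceilings and regroup, we see that a simple cycle $C$ has length at least
$$\sum_{\omega\in C}(\sigma^b_\omega-\sigma^s_\omega).$$

Read the trades of $C$ in order, starting after $0$ if $C$ contains it. They form a trail whose forward trades are exactly its inactive ones. Only these contribute to the sum, and there are at most $\ell^*$ of them. In case (a) all active trades are fixed, so the trail is directed and there are at most $\ell$. The sum is thus at least $-\ell\varepsilon$, $-\ell^*\varepsilon$ or $-S(\sigma)$ in cases (a), (b) and (c), respectively. In each case the length of $C$ is an integer greater than $-1$, so it is nonnegative.

Let $r_\omega$ be the shortest-path distance from $0$ to $\omega$. There are no negative cycles and $0$ has an arc to every other node, so these distances are well-defined integers with $r_0=0$. They satisfy (4) by the triangle inequality. The digraph has at most $m+1$ nodes and $O(m\Delta)$ arcs, so the Bellman–Ford algorithm finds them in $O(m^2\Delta)$ operations. ∎

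In case (c), existence has an even shorter proof. Draw $\theta$ uniformly from $[0,1)$. The probability that $\lfloor\sigma^b_\omega+\theta\rfloor\ne\lfloor\sigma^s_\omega+\theta\rfloor$ is at most the spread of $\omega$. As $S(\sigma)<1$, some $\theta$ rounds the bids and the asks to the same vector $r$. This vector satisfies (3), and it supports $\Phi$ by (2) and Corollary 1.

### 3.2 Tightness of the Bounds

Our first example refutes the degree bound, even if only the allocation is to be preserved.

**Example 1.** Agents $0,\dots,k$ form a path on which $j-1$ can sell to $j$ through trade $\omega_j$. Agent $0$ has zero cost, and agent $k$ values her purchase at $1$. Each intermediary has value $0$ for both of her trades or neither, and $-\infty$ for exactly one. She demands both trades precisely when her selling price is at least her buying price, so all valuations are fully substitutable.

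On $\omega_j$, let the buyer offer $(j-1)/k$ and the seller offer $j/k$. No trade is active. Agent $0$ can sell at $0$, agent $k$ can buy at $1$, and intermediary $j$ can buy and resell at $j/k$. Nobody gains by deviating, so this is a $(1/k)$-tight Nash equilibrium.

Its welfare is $0$, whereas executing all trades gives $1$. Hence no competitive equilibrium has this allocation. Yet for every $k\ge3$ we have $\Delta=2$ and $1/k<1/(2\Delta-2)$.

The example also locates the error in the original proof. That proof bounds the displacement of a vertex of the shifted polyhedra in terms of $\varepsilon$ and $\Delta$, but the shifts add up along a chain of binding constraints.

Next, fractional agreed prices need not extend to any competitive equilibrium, integral or not, however small $\varepsilon$ is.

**Example 2.** Fix $0<\varepsilon<1$. A seller can supply at most one item, at zero cost. Two buyers, reached through trades $\omega$ and $\psi$, each value it at $1$. Both offers on $\omega$ are $1-\varepsilon$. On $\psi$, the buyer offers $1-\varepsilon$ and the seller offers $1$. This is an $\varepsilon$-tight Nash equilibrium in which only $\omega$ is active. An extension $r$ would need $r_\psi\ge1$ to satisfy the second buyer, and $r_\psi\le r_\omega=1-\varepsilon$ to satisfy the seller.

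Full substitutability is used in the original proof, although the original statement omits it. It cannot be dropped.

**Example 3.** A seller and a buyer share three parallel trades. Every pair of trades has value $1$ to the buyer and $-1$ to the seller. All other nonempty bundles have value $-\infty$. For any $\varepsilon>0$, bids of $(1-\varepsilon)/2$ and asks of $(1+\varepsilon)/2$ form an $\varepsilon$-tight Nash equilibrium without trade. Both agents demand $\emptyset$ only if every two prices sum to $1$, which forces all prices to be $1/2$.

The construction of Example 1 works along any trail. This shows that the thresholds in Theorem 1 are exact. The proof is in Appendix A.1.

**Proposition 1.** *Fix any network and let $k\in\{\ell,\ell^*\}$. There are finite, integral, fully substitutable valuations with a $(1/k)$-tight Nash equilibrium whose allocation is inefficient. For $k=\ell$, the equilibrium can be chosen to have no active trade.*

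Consider the degree bound for fully substitutable valuations and integral agreed prices, on a given network with $\Delta\ge2$. By Theorem 1 and Proposition 1, it holds if and only if $\ell\le2\Delta-2$.

Beyond the thresholds, the total spread still limits the error in welfare and prices together. Let $d(q)$ be the distance, in the maximum norm, from $q$ to the set of competitive equilibrium prices. Appendix A.2 derives the next bound from Corollary 1.

**Proposition 2.** *Let all valuations be integral and fully substitutable, and let $\sigma$ be a Nash equilibrium with active trades $\Phi$. If each $q_\omega$ lies between the two offers on $\omega$, then*
$$\bigl(w-W(\Phi)\bigr)+d(q)\le S(\sigma).$$

## 4 Stability and Fairness

Write $a(\Psi)$ for the set of agents involved in the trades $\Psi$. An outcome $(q,\Psi)$ *blocks* another outcome if all agents in $a(\Psi)$ weakly prefer it and one of them strictly prefers it. An outcome is in the *core* if it is unblocked and individually rational, meaning that all utilities are nonnegative. An agent is *inessential* if some efficient allocation does not involve her.

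Individual rationality is implicit in Finster et al. (2026a), who treat core utilities as nonnegative imputations. It is needed: in a market with one trade, worth zero to both parties, executing that trade at a nonzero price is unblocked.

The proof below is the familiar argument that a core payoff cannot exceed a marginal contribution. See Jagadeesan et al. (2020) for a related result on competitive equilibria.

**Theorem 2.** *In any market, with or without substitutability, each inessential agent has utility zero in each core outcome.*

*Proof.* Let $(u_j)_{j\in I}$ be the utilities of a core outcome $(p,\Phi)$, and let $\Psi$ be efficient with $i\notin a(\Psi)$. Let $\Gamma$ be the set of trades in a connected component of $\Psi$. Choose a rooted spanning tree of $\Gamma$ and price the other trades of $\Gamma$ at zero. Working up from the leaves, price the trade between each non-root agent $j$ and her parent so that her utility is exactly $u_j$. Payments cancel, so the root receives the rest of $W(\Gamma)$. This outcome does not block, and hence $\sum_{j\in a(\Gamma)}u_j\ge W(\Gamma)$. Summing over components gives
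$$\sum_{j\in a(\Psi)}u_j\ge W(\Psi)\ge W(\Phi)=\sum_{j\in I}u_j.$$
All utilities are nonnegative, so those outside $a(\Psi)$ vanish, including $u_i$. ∎

## 5 Conclusion

For integral, fully substitutable valuations, turning offers into equilibrium prices is a shortest-path problem. The problem is solvable as long as spreads cannot add up to one unit of value along a trail. The precision required of a negotiation is therefore set by the trail lengths $\ell$ and $\ell^*$, which can be arbitrarily large in networks of degree two.

## A Proofs

### A.1 Proof of Proposition 1

Take a trail $i_0,\omega_1,i_1,\dots,\omega_t,i_t$ with $k$ forward trades, chosen to be directed if $k=\ell$. Let $\Phi$ be its set of backward trades.

Say that an agent *holds* a trade if she is its buyer and executes it, or is its seller and does not. Up to a term independent of her bundle, her utility is her value minus the prices of the trades she holds. Under $\Phi$, trade $\omega_j$ is held by $i_{j-1}$ and not by $i_j$.

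*Valuations.* For $1\le j<t$, give agent $i_j$ one unit of value if she holds at least one of $\omega_j,\omega_{j+1}$. Give $i_t$ one unit if she holds $\omega_t$. Add up each agent's contributions, and subtract a constant so that $v^i(\emptyset)=0$.

Consecutive agents on the trail are distinct, so the contributions of any one agent concern disjoint sets of trades. Her demand is therefore a product of demands for single trades and for pairs, and it suffices to check Definition 1 on each factor. The only nontrivial case is a pair $\{\alpha,\beta\}$ in which exactly one price, say $p_\alpha$, changes. Her best utility when holding $\beta$, minus her best utility when not holding it, is
$$\min\{1,\max\{0,p_\alpha\}\}-p_\beta.$$
This is nondecreasing in $p_\alpha$. So not holding $\beta$ remains optimal when $p_\alpha$ falls, and holding $\beta$ remains optimal when $p_\alpha$ rises. These are the two conditions of Definition 1.

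*Offers.* Let $k_j$ be the number of forward trades among $\omega_1,\dots,\omega_j$, with $k_0=0$. On $\omega_j$, let $i_{j-1}$ offer $k_j/k$ and let $i_j$ offer $k_{j-1}/k$. Off the trail, let buyers offer $0$ and sellers offer $1/k$. The profile is $(1/k)$-tight, and its set of active trades is $\Phi$.

For $1\le j<t$, agent $i_j$ faces the price $k_j/k\in[0,1]$ on both $\omega_j$ and $\omega_{j+1}$, so holding only $\omega_{j+1}$ is optimal for this pair. Agent $i_0$ faces $0$ on $\omega_1$, and agent $i_t$ faces $1$ on $\omega_t$, so each is indifferent about that trade. Nobody gains from a trade off the trail. Thus (2) holds.

Finally, execute the forward trades of the trail instead of the backward ones. Each $\omega_j$ is then held by $i_j$. Every pair still contributes one unit, and $i_t$ gains one. So $\Phi$ is inefficient. ∎

### A.2 Proof of Proposition 2

Here we use one external result: a market in which all valuations are fully substitutable has a competitive equilibrium (Hatfield et al., 2013, Theorem 1).

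Let $L(q)=\sum_i\max_x u^i(x,q)$ and $f=L-w$. For every allocation $\Psi$ we have $L(q)\ge W(\Psi)$, with equality exactly when $(q,\Psi)$ is a competitive equilibrium. So the convex function $f$ is nonnegative, and its zero set is the set $P^*$ of equilibrium prices. This set is nonempty, closed and convex. Also, $f$ takes integer values at integral prices.

Let $q$ lie between the offers. Moving from $\sigma^{-i}$ to $q$ raises the best utility of agent $i$ by at most $\sum_{\omega\in\Omega_i}|q_\omega-\sigma^{-i}_\omega|$. The two terms belonging to a trade add up to its spread. By (2), summing over agents gives
$$L(q)\le W(\Phi)+S(\sigma).$$
It remains to show that $d\le f$ everywhere.

For any vector $y$, let $R(y)=\lfloor y+\theta\mathbf 1\rfloor$ with $\theta$ uniform in $[0,1)$. Then $\mathbb E\,R(y)=y$. By Corollary 1, bundles demanded at $y$ remain demanded at $R(y)$. Their utilities are affine in prices, so $\mathbb E f(R(y))=f(y)$.

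Let $z$ be integral with $f(z)>0$. By convexity, a short step towards a point of $P^*$ reaches a vector $y$ with $\|y-z\|_\infty\le1$ and $f(y)<f(z)$. Some realization $z'$ of $R(y)$ has $f(z')\le f(y)$. Then $\|z'-z\|_\infty\le1$, and integrality gives $f(z')\le f(z)-1$. Induction on $f(z)$ yields $d(z)\le f(z)$ for all integral $z$.

For arbitrary $y$, convexity of $d$ now gives
$$d(y)\le\mathbb E\,d(R(y))\le\mathbb E f(R(y))=f(y).\qquad∎$$
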